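\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\N}{\mathsf{N}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\Xs}{\bm{\mathcal{X}}_{ss}}
\newcommand{\Qs}{\bm{\mathcal{Q}}}
\newcommand{\Os}{\bm{\mathcal{O}}}
\newcommand{\Ds}{\bm{\mathcal{D}}}
\newcommand{\Fs}{\bm{\mathcal{F}}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Mixed Populations of Conformists, Nonconformists, and Imitators:\\
A Short Proof of Concentration at the Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

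\begin{document}
\maketitle

\begin{abstract}
Conformists prefer a strategy when it is common, nonconformists prefer it when it is rare, and imitators copy whoever earns the most.
A finite population containing all three may keep switching between two strategies forever.
Aghaeeyan and Ramazi showed that its invariant measures nevertheless concentrate on the equilibria of a differential inclusion as the population grows.
Their proof classifies the equilibria, follows the trajectories case by case, and invokes stochastic approximation theory.
We give a short, self-contained proof in the same model: a well-mixed population playing $2\times2$ games, with fixed type proportions, uniform asynchronous activation, and ties resolved in favor of a fixed strategy, in which each imitator shares her payoff matrix with some best responder.
The proof uses one flow-balance inequality, one explicit Lyapunov function, and Taylor's formula.
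It needs none of the three nondegeneracy assumptions of the original theorem.
It also gives a rate: in a population of size $\N$, every invariant measure puts mass $O(1/\N)$ outside any fixed neighborhood of the equilibria.
\end{abstract}

\section{Introduction}

People facing the same yes-or-no choice, such as adopting a product or signing up for a vaccine, need not reason in the same way.
\emph{Best responders} take the option that currently pays them more.
They are \emph{conformists} if an option becomes more attractive as it spreads, as in threshold models \cite{Granovetter}, and \emph{nonconformists} if it becomes less attractive.
\emph{Imitators} instead copy the most successful member of the population.

Finite well-mixed populations of all three kinds were analyzed by Le, Aghaeeyan, and Ramazi \cite{Le}, who found that they may fluctuate without ever settling.
Aghaeeyan and Ramazi then studied the large-population limit for best responders \cite{ARbest}, for imitators \cite{ARimit}, and for the mixture \cite{AR}.
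The main result of the last paper, \cite[Theorem~3]{AR}, states that under three nondegeneracy assumptions the invariant measures of the population concentrate on the equilibria of a differential inclusion.
Its proof, the only earlier one we know of, sorts the equilibria into seven classes and determines the basins of attraction of an auxiliary scalar inclusion.
It then transfers this information to the full system, with a long case analysis for trajectories that start on the boundary, and concludes by a theorem of Roth and Sandholm \cite{RS}.

Can the concentration be seen directly from the Markov chain?
We show that it can, in three steps.
\emph{(i)} Imitators behave as if their choice depended only on the overall proportion of $\A$-players, except when an entire group of best responders wants to switch.
A flow balance shows that this exception has stationary probability $O(1/\N)$ (Lemma~\ref{lem:flow}).
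\emph{(ii)} When all choices depend only on that proportion, there is an explicit $C^2$ Lyapunov function (Lemma~\ref{lem:lyap}).
\emph{(iii)} In stationarity, the expected one-step change of this function is zero.
This yields the theorem in the model of \cite{AR}, without the three assumptions and with the rate $O(1/\N)$ (Theorem~\ref{thm:main}).
No result of \cite{AR} or \cite{RS} is used.

Several ingredients are known.
The model and the idea of watching the overall proportion come from \cite{ARbest,AR}, and aggregation of heterogeneous best-response dynamics goes back to Ely and Sandholm \cite{ES}.
Step~\emph{(iii)} is the standard drift method for stationary expectations \cite{GZ}.
It has been used to locate the invariant measures of constant-step algorithms once a Lyapunov function is available \cite{FP,Attali}, and to obtain $O(1/\N)$ bounds for mean-field models with a unique, stable equilibrium \cite{Ying}.
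Our lower bound on the drift contains a variant of the payoff gap used for best-response dynamics in \cite{HS}, and removing corners by a reparametrization that pauses at them is a standard device.
Our contribution is the pair of lemmas that makes the drift method apply here, where the drift is discontinuous and the equilibria may be unstable or form continua.

\subsection*{Notations.}
We write $[k]=\{1,\dots,k\}$, $r^+=\max\{r,0\}$, and $r^-=\max\{-r,0\}$.
The indicator $\mathbb{I}\{\cdot\}$ takes the values $0$ and $1$, and $\sgn 0=0$.
Vectors are bold, $\mathbf{e}_p$ is the $p$th unit vector, and $\partial_p=\partial/\partial x_p$.
For a state $\x$, the plain letter $x$ always means $\sum_p x_p$.

\section{Problem Formulation}\label{sec:model}

We recall the model of \cite{AR}.
Each of $\N$ agents plays $\A$ or $\B$ and has one of $\pp$ payoff matrices, called her \emph{type}.
When a proportion $x$ of the population plays $\A$, the two strategies give an agent of type $i\in[\pp]$ the utilities
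\[
u_i^\A(x)=a_ix+b_i(1-x),\qquad u_i^\B(x)=c_ix+d_i(1-x).
\]
We call these $2\pp$ affine functions the \emph{utility lines}.

The agents form $2\pp$ \emph{groups}.
Group $i$ consists of the imitators of type $i$, and group $\pp+i$ consists of the best responders of type $i$.
Group $p$ makes up a fixed proportion $\theta_p\ge0$ of the population, where $\sum_p\theta_p=1$.
As in \cite{AR}, every type has best responders:
\begin{equation}\label{eq:nonempty}
\theta_{\pp+i}>0\qquad\text{for all } i\in[\pp].
\end{equation}
The admissible population sizes form the set $\mathcal{N}=\{\N\ge1 \mid \N\bm\theta\in\mathbb{Z}^{2\pp}\}$.
Let $x_p$ be the number of $\A$-players in group $p$ divided by $\N$.
The \emph{population state} $\x=(x_1,\dots,x_{2\pp})$ lies in the box $\Xs=\prod_p[0,\theta_p]$.

\begin{definition}
The \emph{maximum utilities} are $u^\A(x)=\max_i u_i^\A(x)$ and $u^\B(x)=\max_i u_i^\B(x)$.
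The \emph{maximum active utilities} count only the utilities that somebody earns:
\[
\hat u^\A(\x)=\max\{u_i^\A(x)\mid x_i+x_{\pp+i}>0\},\qquad
\hat u^\B(\x)=\max\{u_i^\B(x)\mid x_i+x_{\pp+i}<\theta_i+\theta_{\pp+i}\},
\]
where $\max\varnothing=-\infty$.
Put $\Delta=u^\A-u^\B$ and $\hat\Delta=\hat u^\A-\hat u^\B$.
The \emph{advantage} $\Delta_p$ of group $p$ is given by
\[
\Delta_i=\Delta,\qquad \Delta_{\pp+i}=u_i^\A-u_i^\B\qquad(i\in[\pp]).
\]
\end{definition}

At each step one agent, chosen uniformly and independently of the past, adopts the \emph{preferred strategy} of her group.
Writing $1$ for $\A$ and $0$ for $\B$, this strategy is
\begin{equation}\label{eq:sigma}
\sigma_p(\x)=
\begin{cases}
\mathbb{I}\{\hat\Delta(\x)\ge0\}, & p\le\pp,\\
\mathbb{I}\{\Delta_p(x)\ge0\}, & p>\pp.
\end{cases}
\end{equation}
A best-responding group is conformist if $\Delta_p$ is increasing and nonconformist if it is decreasing, and its threshold is the zero of $\Delta_p$.
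Thus $\sigma_p(\x)=2-s^*(p,\x)$ in the notation of \cite{AR}.

In \cite{AR} the thresholds are distinct and lie in $(0,1)$, and three further assumptions are imposed.
The first keeps certain sums of the $\theta_p$ away from the thresholds and the zeros of $\Delta$.
The second restricts which type earns the most when a threshold is a zero of $\Delta$.
The third is the following:
\begin{equation}\label{eq:distinct}
\text{no line $u_i^\A$ coincides with a line $u_j^\B$.}
\end{equation}
We impose none of these conditions, except for \eqref{eq:distinct} in Corollary~\ref{cor:extra}.

\section{Background}

A \emph{solution} of a differential inclusion $\dot\x\in\bm{\mathcal V}(\x)$ on $\Xs$ is a locally absolutely continuous path $[0,\infty)\to\Xs$ that satisfies the inclusion at almost every time.
An \emph{equilibrium} is a point with $\bm0\in\bm{\mathcal V}(\x)$.

A probability measure $\mu$ is \emph{invariant} for a finite Markov chain $\langle\X_k\rangle_{k\ge0}$ if $\X_0\sim\mu$ implies $\X_1\sim\mu$.
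In that case, every real function $f$ satisfies
\begin{equation}\label{eq:stat}
\mathbb{E}_\mu[f(\X_1)-f(\X_0)]=0.
\end{equation}
When $f$ is the indicator of a set, \eqref{eq:stat} says that entering the set and leaving it are equally likely.
The main theorem needs nothing else about Markov chains.

\section{The link to the continuous-time dynamics}

Define the \emph{drift} $\bm v$ by $v_p(\x)=\theta_p\sigma_p(\x)-x_p$.
Exactly $\N|v_p(\x)|$ members of group $p$ are not playing its preferred strategy.
The population state is therefore a Markov chain on $\Xs\cap\frac1\N\mathbb{Z}^{2\pp}$ that moves
\begin{equation}\label{eq:chain}
\text{from}\quad\x\quad\text{to}\quad \x+\tfrac1\N\sgn(v_p(\x))\,\mathbf{e}_p
\quad\text{with probability } |v_p(\x)|,\qquad p\in[2\pp],
\end{equation}
and stays at $\x$ with the remaining probability.
This is the chain of \cite[Definition~3]{AR}.

\begin{definition}[{\cite[Definition~4]{AR}}]
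The \emph{continuous-time dynamics} are $\dot\x\in\bm{\mathcal V}(\x)=\prod_p\mathcal V_p(\x)$, where
\begin{equation}\label{eq:DI}
\mathcal V_p(\x)=
\begin{cases}
\{\theta_p-x_p\}, & \text{if $\Delta_p(x)>0$ and, in case $p\le\pp$, also $\hat\Delta(\x)>0$},\\
\{-x_p\}, & \text{if $\Delta_p(x)<0$ and, in case $p\le\pp$, also $\hat\Delta(\x)<0$},\\
[-x_p,\theta_p-x_p], & \text{otherwise}.
\end{cases}
\end{equation}
Their set of equilibria is denoted by $\Qs$.
\end{definition}

If the imitators looked at $\Delta$ instead of $\hat\Delta$, the drift would be the vector $\bm w$ with entries
\begin{equation}\label{eq:w}
w_p(\x)=\theta_p\,\mathbb{I}\{\Delta_p(x)\ge0\}-x_p .
\end{equation}
In the first two cases of \eqref{eq:DI} we have $\Delta_p(x)\ne0$ and $\mathcal V_p(\x)=\{w_p(\x)\}$, and in the third we have $0\in\mathcal V_p(\x)$.
Hence
\begin{equation}\label{eq:inQ}
\Delta_p(x)\,w_p(\x)=0\ \text{ for all } p\quad\Longrightarrow\quad \x\in\Qs .
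\end{equation}
This implication is all that the main theorem requires of $\Qs$.

\section{Main results}

All results concern the model of Section~\ref{sec:model}, including \eqref{eq:nonempty}.
Constants may depend on $\bm\theta$ and the utility lines, but not on $\N$ or on the invariant measure.
The proofs are in the appendix.

\begin{theorem}\label{thm:main}
For every open set $\Os\supseteq\Qs$ there is a constant $C_{\Os}$ such that
\[
\mu^{\frac1\N}(\Os)\ \ge\ 1-\frac{C_{\Os}}{\N}
\]
for every $\N\in\mathcal N$ and every invariant probability measure $\mu^{\frac1\N}$ of the chain \eqref{eq:chain}.
In particular, $\mu^{\frac1\N}(\Os)\to1$ as $\N\to\infty$ in $\mathcal N$.
\end{theorem}

The last sentence is the conclusion of \cite[Theorem~3]{AR}.
In \cite[Corollary~1]{AR} it is interpreted as the vanishing of fluctuations.
Here are two precise forms of that interpretation, in which $x(k)$ is the proportion of $\A$-players at step $k$.

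\begin{corollary}\label{cor:fluct}
\leavevmode
\begin{enumerate}
\item Let $\Os\supseteq\Qs$ be open. From any initial state, with probability one, the long-run fraction of steps spent outside $\Os$ is at most $C_{\Os}/\N$.
\item For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, if the chain starts from an invariant measure, then
\[
\mathbb{P}\Big[\max_{0\le k,l<n}|x(k)-x(l)|\ge\epsilon\Big]\le \frac{C_\epsilon\,n}{\N^2}\qquad\text{for all } n\ge1 .
\]
\end{enumerate}
\end{corollary}

So, in stationarity, the amplitude of the fluctuations over any window of $o(\N^2)$ steps tends to zero in probability.
The same Lyapunov function also recovers two other statements of \cite{AR}, using only the third of its assumptions.

\begin{corollary}\label{cor:extra}
Suppose that \eqref{eq:distinct} holds.
\begin{enumerate}
\item Theorem~\ref{thm:main} remains true if $\sigma_p(\x)\in\{0,1\}$ is chosen arbitrarily at the ties in \eqref{eq:sigma}.
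\item Every solution of the continuous-time dynamics satisfies $\dist(\x(t),\Qs)\to0$ as $t\to\infty$.
\end{enumerate}
\end{corollary}

\section{Supporting Results}

The first lemma allows us to replace $\bm v$ by $\bm w$.
Let $\Ds$ be the set of states at which all members of some best-responding group want to switch:
\[
\Ds=\bigcup_{q>\pp}\Big(\{x_q=0,\ \sigma_q(\x)=1\}\cup\{x_q=\theta_q,\ \sigma_q(\x)=0\}\Big).
\]

\begin{lemma}\label{lem:flow}
Outside $\Ds$ we have $\bm v=\bm w$.
Every invariant probability measure $\mu$ of \eqref{eq:chain} satisfies
$\mu(\Ds)\le\frac{2}{\N}\sum_{q>\pp}\theta_q^{-1}$.
\end{lemma}

The second lemma provides a function that increases along $\bm w$.
Let $\Zs\subset[0,1]$ consist of all sums $\sum_{p\in I}\theta_p$ with $I\subseteq[2\pp]$, together with all points of $[0,1]$ at which two non-identical utility lines meet.
This set is finite, contains $0$ and $1$, and does not depend on $\N$.

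\begin{lemma}\label{lem:lyap}
There are a $C^2$ function $W:\mathbb{R}^{2\pp}\to\mathbb{R}$ and a continuous function $\Gamma:\Xs\to[0,\infty)$, both independent of $\N$, such that
\[
\nabla W(\x)\cdot\bm w(\x)\ge\Gamma(\x)\qquad\text{for all }\x\in\Xs,
\]
and such that $\Gamma(\x)=0$ only if $\x\in\Qs$ and $x\in\Zs$.
\end{lemma}

The idea behind $W$ is as follows.
With the advantages frozen, $\sum_p x_p\Delta_p$ increases along $\bm w$, because each group moves toward the strategy it favors.
The advantages do change, but only through $x$, whose drift $\sum_p w_p$ depends on $x$ alone.
A function of $x$ that rises steeply in the direction of this drift compensates for the change.
The sum of the two functions has corners at points of $\Zs$, which is where the chain may oscillate, so we remove the corners by reparametrizing $x$.

\section{Concluding Remarks}

Concentration at the equilibria follows from applying the identity \eqref{eq:stat} to indicators of faces of the state space and to one smooth function.
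The argument never has to determine which equilibria exist or which of them are stable.
For the same reason, it does not reproduce the classification of equilibria or the basins of attraction in \cite{AR}.
It relies on \eqref{eq:nonempty}, so it does not cover the populations of imitators alone treated in \cite{ARimit}.
We do not claim that the rate $1/\N$ is optimal.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Fix $\x$, and let the types $i$ and $j$ attain the maxima $u^\A(x)$ and $u^\B(x)$, respectively.
Since $\hat u^\A(\x)\le u^\A(x)$ with equality if $x_{\pp+i}>0$, and likewise for $\B$, we have
\begin{equation}\label{eq:top}
\begin{aligned}
&\Delta_{\pp+i}(x)\ge\Delta(x), &&\text{and}\quad \hat\Delta(\x)\ge\Delta(x)\ \text{ if } x_{\pp+i}>0;\\
&\Delta_{\pp+j}(x)\le\Delta(x), &&\text{and}\quad \hat\Delta(\x)\le\Delta(x)\ \text{ if } x_{\pp+j}<\theta_{\pp+j}.
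\end{aligned}
\end{equation}
Let $\x\notin\Ds$.
If $\Delta(x)\ge0$, then group $\pp+i$ prefers $\A$, so $x_{\pp+i}>0$, and so $\hat\Delta(\x)\ge0$.
If $\Delta(x)<0$, then group $\pp+j$ prefers $\B$, so $x_{\pp+j}<\theta_{\pp+j}$, and so $\hat\Delta(\x)<0$.
Thus $v_p=w_p$ for the imitators.
For the best responders this holds by definition.

Now fix $q>\pp$ and consider the face $\{x_q=0\}$.
From a state of this face with $\sigma_q=1$, the chain leaves the face with probability $\theta_q$.
It can enter the face only when group $q$ has a single $\A$-player and that agent is activated, which has probability at most $1/\N$.
By \eqref{eq:stat},
\[
\theta_q\,\mu\{x_q=0,\ \sigma_q=1\}\le 1/\N .
\]
The face $\{x_q=\theta_q\}$ gives the same bound for $\theta_q\,\mu\{x_q=\theta_q,\ \sigma_q=0\}$.
Divide by $\theta_q>0$ and sum over $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Call the open interval between two consecutive points of $\Zs$ a \emph{gap}, and put
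\[
h(x)=\sum_p w_p(\x)=\sum_p\theta_p\,\mathbb{I}\{\Delta_p(x)\ge0\}-x,
\qquad
H(x)=\int_0^x\sgn h(s)\,ds .
\]
On a gap the order of the utility lines is constant, so each $\Delta_p$ is affine and has a constant sign, possibly zero.
Hence $h(x)=c-x$ there for a constant $c\in\Zs$.
As $c$ is not in the gap, $h$ has a constant nonzero sign on it.
In particular, $H$ and all the $\Delta_p$ are continuous on $[0,1]$ and affine on each gap.
Let $K$ be one plus the largest absolute slope of any $\Delta_p$ on any gap.

On the closure of each gap $(z,z')$, define
\[
\kappa(x)=x-\frac{z'-z}{2\pi}\,\sin\frac{2\pi(x-z)}{z'-z},
\]
and set $\kappa=0$ to the left of $[0,1]$ and $\kappa=1$ to its right.
Then $\kappa$ fixes $\Zs$ pointwise and maps each gap onto itself.
Moreover, $\kappa'>0$ on the gaps and $\kappa'=\kappa''=0$ on $\Zs$.
It follows that $H\circ\kappa$ and all the $\Delta_p\circ\kappa$ are $C^2$, with zero derivative on $\Zs$.
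Define
\[
W(\x)=\sum_p x_p\,\Delta_p(\kappa(x))+K\,H(\kappa(x)),
\qquad
\Gamma(\x)=\sum_p\Delta_p(\kappa(x))\,w_p(\x)+\kappa'(x)\,|h(x)| .
\]

If $x\in\Zs$, then $\partial_qW(\x)=\Delta_q(x)$ for every $q$, so $\nabla W\cdot\bm w=\Gamma$.
If $x$ lies in a gap on which the $\Delta_p$ have slopes $m_p$, then
\[
\partial_qW(\x)=\Delta_q(\kappa(x))+\kappa'(x)\Big(\sum_p m_px_p+K\sgn h(x)\Big).
\]
Multiply by $w_q$ and sum over $q$.
Since $\sum_q w_q=h(x)$ and $|\sum_p m_px_p|\le K-1$, we obtain $\nabla W\cdot\bm w\ge\Gamma$.

It remains to check the properties of $\Gamma$.
The numbers $\Delta_p(\kappa(x))$ and $\Delta_p(x)$ have the same sign, so
\[
\Delta_p(\kappa(x))\,w_p(\x)=\Delta_p(\kappa(x))^+(\theta_p-x_p)+\Delta_p(\kappa(x))^-\,x_p ,
\]
which is continuous and nonnegative.
The term $\kappa'|h|$ is positive on the gaps and zero on $\Zs$.
It is continuous because $h$ is bounded and jumps only on $\Zs$, where $\kappa'$ vanishes.
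Thus $\Gamma$ is continuous and nonnegative.
If $\Gamma(\x)=0$, then all its terms vanish.
So $x\in\Zs$, whence $\kappa(x)=x$, and \eqref{eq:inQ} gives $\x\in\Qs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ bound all $|\partial_pW|$ and $|\partial_p^2W|$ on $\Xs$.
Note that $\sum_p|v_p|$ and $\sum_p|v_p-w_p|$ are both at most $\sum_p\theta_p=1$.
By \eqref{eq:chain}, Taylor's formula, and the two lemmas,
\begin{equation}\label{eq:drift}
\N\,\mathbb{E}[W(\X_1)-W(\X_0)\mid\X_0=\x]
\ \ge\ \nabla W(\x)\cdot\bm v(\x)-\frac{M}{2\N}
\ \ge\ \Gamma(\x)-M\,\mathbb{I}\{\x\in\Ds\}-\frac{M}{2\N}.
\end{equation}
Integrate against an invariant measure $\mu$.
The left side vanishes by \eqref{eq:stat}, so Lemma~\ref{lem:flow} gives
\[
\int\Gamma\,d\mu\le\frac{C}{\N},\qquad\text{where}\quad C=M\Big(\frac12+2\sum_{q>\pp}\theta_q^{-1}\Big).
\]
Hence, for every nonempty compact set $\Fs\subseteq\Xs$ on which $\Gamma>0$,
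\begin{equation}\label{eq:compact}
\mu(\Fs)\le\frac{C_{\Fs}}{\N},\qquad\text{where}\quad C_{\Fs}=\frac{C}{\min_{\Fs}\Gamma}.
\end{equation}
The set $\Xs\setminus\Os$ is compact and disjoint from $\Qs$, so $\Gamma>0$ on it.
It is therefore either empty or covered by \eqref{eq:compact}.
\end{proof}

\subsection*{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:fluct}]
\emph{Item 1.}
With probability one, a finite chain enters a closed irreducible class, and its occupation frequencies converge to the invariant measure of that class.
Apply Theorem~\ref{thm:main} to this measure.

\emph{Item 2.}
Put $\delta=\epsilon/(3|\Zs|)$ and $\Fs=\{\x\in\Xs\mid\dist(x,\Zs)\ge\delta\}$.
This set is compact, and $\Gamma>0$ on it by Lemma~\ref{lem:lyap}.
If $\delta\N<1$, the claim holds with any $C_\epsilon\ge\delta^{-2}$, so let $\delta\N\ge1$.
Every subinterval of $[0,1]$ of length $\epsilon$ contains an interval of length $3\delta$ with no point of $\Zs$ in its interior.
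The closed middle third of the latter is at distance at least $\delta$ from $\Zs$ and contains at least $\delta\N/2$ multiples of $1/\N$.
Since $x(k)$ moves in steps of $1/\N$, the event in question forces at least $\delta\N/2$ visits to $\Fs$ among the times $0,\dots,n-1$.
If $\Fs$ is empty, this is impossible.
Otherwise, \eqref{eq:compact} bounds the expected number of visits by $nC_{\Fs}/\N$, and Markov's inequality bounds the probability by $2C_{\Fs}\,n/(\delta\N^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extra}]
Under \eqref{eq:distinct}, $\Delta_p(x)=0$ implies $x\in\Zs$, and hence $\partial_pW(\x)=\Delta_p(x)=0$.
So, for any vector $\bm y$,
\begin{equation}\label{eq:ties}
y_p=w_p(\x)\ \text{ whenever }\Delta_p(x)\ne0
\quad\Longrightarrow\quad
\nabla W(\x)\cdot\bm y=\nabla W(\x)\cdot\bm w(\x)\ge\Gamma(\x).
\end{equation}

\emph{Item 1.}
The bound on $\mu(\Ds)$ does not use the tie-breaking rule.
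For $\x\notin\Ds$, \eqref{eq:top} shows as before that $\hat\Delta(\x)$ has the sign of $\Delta(x)$ whenever $\Delta(x)\ne0$.
Thus \eqref{eq:ties} applies to $\bm y=\bm v(\x)$ outside $\Ds$.
Inequality \eqref{eq:drift} and the rest of the proof of Theorem~\ref{thm:main} are then unchanged.

\emph{Item 2.}
Fix a time $t>0$ at which $\dot\x$ exists and lies in $\bm{\mathcal V}(\x)$.
A coordinate that is at an end of its range has an extremum at $t$, so its derivative is zero.
If $\Delta(x)>0$, then \eqref{eq:top} and \eqref{eq:DI} give $\dot x_{\pp+i}=\theta_{\pp+i}-x_{\pp+i}$.
This rules out $x_{\pp+i}=0$, so $\hat\Delta(\x)>0$ by \eqref{eq:top}.
Symmetrically, $\Delta(x)<0$ implies $\hat\Delta(\x)<0$.
Thus \eqref{eq:ties} applies to $\bm y=\dot\x$, and $\frac{d}{dt}W(\x(t))\ge\Gamma(\x(t))$ for almost every $t$.
Since $W$ is bounded on $\Xs$, the function $\Gamma(\x(t))$ is integrable on $[0,\infty)$.
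It is also uniformly continuous, because $\x(t)$ is Lipschitz, so it tends to zero.
By compactness, $\x(t)$ approaches $\{\Gamma=0\}\subseteq\Qs$.
\end{proof}

\end{document}
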